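\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{informal}{Theorem}
\renewcommand{\theinformal}{\Alph{informal}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{On Learning a Single Sigmoidal Neuron with Over-Parameterization: Global Convergence from Almost Every Initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning one teacher neuron with several student neurons is the simplest over-parameterized training problem. For ReLU networks, global convergence is known from small random initialization, at the rate $\Theta(t^{-3})$. In this work, we settle the convergence question for the classical sigmoidal model, the soft committee machine with error-function activation and Gaussian inputs. For every width, dimension, input covariance and teacher, we prove that each critical point of the population risk is a global minimum or a strict saddle. We then prove that every gradient flow trajectory is bounded, although the risk is not coercive. Hence gradient flow reaches zero risk from almost every initialization, of any scale. Finally, we study the rate. The risk decays like $O(t^{-1-c})$ for some $c>0$, and no exponent larger than one holds for all widths and all trajectories that reach zero risk. An approximate conservation law shows that small random initialization gives exponential convergence with non-vanishing probability at every width, in contrast to the ReLU case.
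\end{abstract}

\section{Introduction}

Neural networks are trained by gradient methods on non-convex objectives, usually with more neurons than the task requires. Teacher--student models provide a precise test of whether such training succeeds. The labels come from a small network, so zero risk is attainable, and the question is whether the dynamics finds it. The most basic over-parameterized instance has one teacher neuron and $m\ge2$ student neurons.

What is known depends on the width and the activation. A single student neuron is well understood \cite{YS}. For ReLU students of any width with unit output weights, Xu and Du \cite{XD} proved global convergence from small random initialization. They also showed that the extra neurons slow the rate from exponential to $\Theta(t^{-3})$. At infinite width, mean-field theory covers sigmoidal activations, but its guarantees assume that the dynamics converges \cite{CB,PPP}.

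The sigmoidal version at finite width goes back to the soft committee machine of Biehl and Schwarze \cite{BS} and Saad and Solla \cite{SS}. To our knowledge, global convergence has remained unproved for this model, even with one teacher neuron. There are two obstacles. The risk has many non-optimal critical points, which appear as plateaus. Moreover, neurons can cancel each other and saturate, so a decreasing risk does not keep the weights bounded. For related problems with smooth activations, gradient flow does diverge \cite{KGDJ}.

In this work, we remove both obstacles. We show that every plateau is unstable and that no trajectory escapes to infinity. Global convergence follows without any condition on the width or on the scale of initialization. We then analyze the speed of the final descent.

\section{Main Results and Related Works}
\subsection{Main results}

We consider the student $f_\theta(x)=\sum_{k=1}^m\sigma(w_k\cdot x)$ and the teacher $f_*(x)=\sigma(w_*\cdot x)$. Here $\sigma$ is the error-function sigmoid and $x\sim N(0,\Sigma)$ in $\sR^d$. The parameter $\theta=(w_1,\dots,w_m)$ follows the gradient flow of the population square risk $R$. Our results concern three parts of the training process.

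\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Plateaus}: At every non-optimal critical point, there are two coinciding neurons whose separation lowers the risk to second order.
\begin{informal}[Informal statement of Theorem~\ref{thm:plateau}]
Every critical point of $R$ has zero risk or has a negative Hessian eigenvalue.
\end{informal}

\item \textbf{Global convergence}: The absence of spurious minima does not exclude divergence. Our main theorem does.
\begin{informal}[Informal statement of Theorem~\ref{thm:global}]
For all $m,d\ge1$, $\Sigma\succ0$ and $w_*\ne0$, every trajectory converges to a finite point. For Lebesgue-almost every initialization, the limit has zero risk.
\end{informal}
Thus training succeeds with probability one under any initialization that has a density. In the limit, one neuron equals $w_*$, and the others vanish or cancel in pairs.

\item \textbf{Final descent}: Slow convergence can occur only if two neurons have the same limit.
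\begin{informal}[Informal statement of Theorem~\ref{thm:rate}]
If the risk tends to zero, it is $O(t^{-1-c})$ for some $c>0$, and $c$ cannot be chosen independently of the width. It decays exponentially if the limiting neurons are distinct. For $\Sigma=I_d$ and small Gaussian initialization, this happens with probability bounded away from zero as the scale tends to zero.
\end{informal}
We do not determine the almost-sure rate for $m\ge3$.
\end{itemize}

\subsection{Related Works}
\begin{itemize}[wide,labelindent=0pt]
\item \textbf{Soft committee machines}: The order-parameter equations of \cite{BS,SS} and their extensions \cite{Goldt} have mainly been studied by numerical integration and by linearization around symmetric solutions. Richert et al.\ \cite{RWR} found power-law convergence in a rescaled model where several students share each teacher neuron. Fukumizu and Amari \cite{FA} related plateaus to coinciding neurons and introduced the splitting test that we use. \c{S}im\c{s}ek et al.\ \cite{Simsek} analyzed critical points of under-parameterized error-function networks.

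\item \textbf{Convergence guarantees}: The closest result is that of Xu and Du \cite{XD}. Their theorem is quantitative and covers discrete steps, but it uses ReLU, isotropic inputs and small initialization. Other guarantees are local \cite{ZGJ}, concern two ReLU students \cite{LLWW}, or concern wide networks and orthogonal targets \cite{ZXDF}. With several ReLU teacher neurons, spurious local minima exist \cite{SafS}.

\item \textbf{Tools}: Lemma~\ref{lem:zeros} is a classical variation-diminishing property \cite{Karlin}. Proposition~\ref{prop:radial} adapts the characteristic exponents of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}, which Grandjean \cite{Grandjean} used at infinity. We prove the versions that we need. In Proposition~\ref{prop:exit}, transverse weights are controlled through a semidefinite leading term, as in the growth lemma of Chen, Luo and Wang \cite{CLW}.
\end{itemize}

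Section~\ref{sec:pre} fixes the model and derives the basic identities. Sections~\ref{sec:plateau}, \ref{sec:global} and \ref{sec:rate} prove the three theorems, and Section~\ref{sec:sum} concludes. Two technical propositions are proved in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $w^i$ for the $i$-th entry of $w$, and $w^\perp=w-w^1e_1$. The derivative of $R$ in the direction $X=(X_1,\dots,X_m)$ is $\D R[X]=\sum_kX_k\cdot\nabla_{w_k}R$. Positive constants $c,C$ may change from line to line. See also Appendix~\ref{app:notation}.

\subsection{Problem formulation}
\begin{assump}[Soft committee machine]
The activation is $\sigma(z)=\int_0^ze^{-y^2/2}\,\D y$. The input is $x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $w_*\neq0$.
\end{assump}
This assumption is in force throughout. With $f=f_\theta$ and $r=f-f_*$, we study
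\[
R(\theta)=\tfrac12\Exp\, r(x)^2,\qquad \dot\theta=-\nabla R(\theta).
\]
The gradient is smooth and bounded, so the flow exists for all positive and negative times.

\begin{rmk}
Since $\sigma$ is odd, fixed output weights in $\{-1,1\}$ give the same model. The substitution $w\mapsto\Sigma^{1/2}w$, followed by a rotation, reduces the risk to the case where $\Sigma=I_d$ and $w_*$ is a positive multiple of $e_1$. We call these \emph{whitened coordinates} and use them unless stated otherwise. The flow is always the gradient flow in the original coordinates.
\end{rmk}

The map $u(w)=w/\sqrt{1+|w|^2}$ is a diffeomorphism onto the open unit ball. Put $u_k=u(w_k)$, $s_k=u_k^1$ and $u(w_*)=ve_1$, where $0<v<1$. The standard Gaussian integral \cite{SS} is
\begin{equation}\label{eq:kernel}
\Exp[\sigma(w\cdot x)\sigma(w'\cdot x)]=K(u(w)\cdot u(w')),\qquad K=\arcsin .
\end{equation}
Consequently,
\begin{equation}\label{eq:potential}
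\nabla_{u_k}R=\nabla\Phi(u_k),\qquad \Phi(u)=\sum_{l=1}^mK(u\cdot u_l)-K(vu^1).
\end{equation}
We also use
\[
J(t)=tK'(t)=\frac{t}{\sqrt{1-t^2}}=\sum_{n\ge0}b_nt^{2n+1},\qquad b_n=4^{-n}\binom{2n}{n}=\Theta((n+1)^{-1/2}).
\]

\begin{lem}[Linear independence]\label{lem:indep}
Suppose $a_i\ne\pm a_j$ for $i\ne j$. Then the functions $\sigma(a_i\cdot x)$ with $a_i\ne0$ are linearly independent. Moreover, $\sum_i(\xi_i\cdot x)\sigma'(a_i\cdot x)\equiv0$ implies that all $\xi_i=0$.
\end{lem}
\begin{proof}
For a generic $e$, the numbers $(a_i\cdot e)^2$ are distinct, so the functions $t\mapsto e^{-(a_i\cdot e)^2t^2/2}$ are independent. Restrict to $x=te$, and differentiate in $t$ for the first claim.
\end{proof}
In particular, $R=0$ exactly when one neuron equals $w_*$ and the others are zero or form opposite pairs.

By \eqref{eq:kernel}, $R$ is globally subanalytic, both in $\theta$ and in $(u_1,\dots,u_m)$. Indeed, $u$ is semialgebraic and $\arcsin$ is the inverse of a restricted analytic function \cite{vdDM}. We use the following theorem \cite{Kurdyka}. If $E$ is a differentiable, globally subanalytic function on a bounded open set, then there is $\gamma<1$ such that $|\nabla E|\ge cE^\gamma$ wherever $E$ is positive and small enough. Apply it in the variables $u_k$, and note that the least singular value of the Jacobian of $u$ is $(1+|w|^2)^{-3/2}$. For every level $R_\infty$, we obtain $\gamma\in(\frac12,1)$ such that
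\begin{equation}\label{eq:loj}
|\nabla R(\theta)|\ge c(1+|\theta|)^{-3}E^\gamma\quad\text{whenever }E=R(\theta)-R_\infty\text{ is positive and small enough.}
\end{equation}
This holds in the original coordinates as well. If $E>0$ and $|\nabla R|\ge cE^\gamma$ along a piece of trajectory, then $-\frac{\D}{\D t}E^{1-\gamma}\ge c(1-\gamma)|\dot\theta|$ there. Hence
\begin{equation}\label{eq:length}
\int_{t_1}^{t_2}|\dot\theta|\,\D t\le CE(t_1)^{1-\gamma}.
\end{equation}

\subsection{Test directions: an intuitive discussion}
Our arguments rest on directions along which $\D R$ has a known sign. Such directions exist because Gaussian smoothing maps an error-function neuron to another one. Smoothing the student orthogonally to $w_*$ cannot increase the risk, and this reduces critical points to one dimension. There, the fact that numbers of neurons are integers forces two neurons to coincide at an unstable position.

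For large weights, smoothing points inward. An escaping trajectory, on the other hand, must at certain times move almost exactly outward. We will show that these two facts are incompatible. The following lemma provides the test directions.

\begin{lem}[Test directions]\label{lem:test}
Let
\[
X^{\rm a}_k=(1+|w_k|^2)w_k,\qquad X^{\rm b}_k=w_k^\perp+|w_k^\perp|^2w_k,\qquad X^{\rm c}_k=(|w_k|^2-|w_*|^2)w_k .
\]
Then
\begin{align}
\D R[X^{\rm a}]&=\Exp[\nabla r\cdot\nabla f],\label{eq:a}\\
\D R[X^{\rm b}]&=\Exp|(\nabla f)^\perp|^2,\label{eq:b}\\
\D R[X^{\rm c}]&\ge-CR\log(1/R)\qquad\text{if }0<R\le\tfrac12,\label{eq:c}
\end{align}
where $C$ does not depend on $\theta$.
\end{lem}
\begin{proof}
For an orthogonal projection $\Pi$, let $N_\Pi=\Pi x\cdot\nabla-\operatorname{tr}(\Pi\nabla^2)$. Gaussian integration by parts gives $\Exp[gN_\Pi h]=\Exp[\Pi\nabla g\cdot\Pi\nabla h]$. Since $\sigma''(z)=-z\sigma'(z)$,
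\begin{equation}\label{eq:OU}
N_\Pi\,\sigma(w\cdot x)=(\Pi w+|\Pi w|^2w)\cdot\nabla_w\sigma(w\cdot x).
\end{equation}
Taking $\Pi=I_d$ gives \eqref{eq:a}. Taking $\Pi w=w^\perp$ gives \eqref{eq:b}, because $(\nabla f_*)^\perp=0$.

The derivative of $f$ along $X^{\rm c}$ is $-(\Delta+|w_*|^2x\cdot\nabla)f$. This operator annihilates $f_*$, and it equals $N_{I_d}-(1+|w_*|^2)x\cdot\nabla$. Therefore
\[
\D R[X^{\rm c}]=\Exp|\nabla r|^2-\tfrac12(1+|w_*|^2)\,\Exp[(|x|^2-d)r^2].
\]
As $|r|\le(m+1)\sqrt{\pi/2}$, splitting at $|x|^2=T$ gives $\Exp[|x|^2r^2]\le2TR+Ce^{-T/4}$. Choose $T=4\log(1/R)$.
\end{proof}

In the variable $u$, the direction $(1+|w|^2)w$ becomes $u$ itself. Thus \eqref{eq:kernel} and \eqref{eq:OU} also give
\begin{equation}\label{eq:J}
\Exp[\nabla_x\sigma(w\cdot x)\cdot\nabla_x\sigma(w'\cdot x)]=J(u(w)\cdot u(w')).
\end{equation}

\section{Plateaus}\label{sec:plateau}
This section describes the critical points with positive risk. We allow the empty network $m=0$, which is needed in Section~\ref{sec:global}.

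\begin{thm}[Every plateau is unstable]\label{thm:plateau}
Let $\theta$ be a critical point with $R(\theta)>0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\Phi(u)=\varphi(u^1)$, where $\varphi$ is odd and analytic near $[-1,1]$, and $\varphi'(1)<0$.
\item If $m\ge1$ and $\bar s=\max_k|s_k|$, then $0<\bar s<v$ and $\varphi''(\bar s)<0$. At least two neurons satisfy $u_k=\bar se_1$.
\item If $m\ge1$, then $\nabla^2R(\theta)$ has a negative eigenvalue.
\end{enumerate}
\end{thm}

The proof counts the zeros of $\varphi'$ by means of the next lemma.

\begin{lem}[Counting zeros]\label{lem:zeros}
Let $\beta>0$. Let $g$ be piecewise continuous on $[0,b]$, not almost everywhere zero, with $n$ sign changes. Then $F(y)=\int_0^bg(t)(1-yt^2)^{-\beta}\,\D t$ has at most $n$ zeros in $(-\infty,b^{-2})$, counted with multiplicity.
\end{lem}
\begin{proof}
The case $n=0$ is clear. Otherwise let $g$ change sign at $\tau$. We have
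\[
\frac{\D}{\D y}\big[(1-y\tau^2)^\beta F(y)\big]=\beta(1-y\tau^2)^{\beta-1}\int_0^b(t^2-\tau^2)g(t)(1-yt^2)^{-\beta-1}\,\D t .
\]
The function $(t^2-\tau^2)g(t)$ has $n-1$ sign changes. Induction and Rolle's theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
\emph{Step 1: reduction to one dimension.} By \eqref{eq:b}, $f$ depends only on $x^1$. Thus $\sum_k\sigma(w_k\cdot x)=\sum_k\sigma(w_k^1x^1)$. By Lemma~\ref{lem:indep}, the neurons off the axis $\sR e_1$ form opposite pairs. Their terms cancel in \eqref{eq:potential}. Collecting the remaining terms, including the teacher, gives
\[
\Phi(u)=\varphi(u^1),\qquad\varphi(s)=\sum_{i=1}^pn_iK(st_i),\qquad 0<t_1<\dots<t_p<1,
\]
with nonzero \emph{integers} $n_i$. Here $p\ge1$ because $R>0$. Criticality means that $\varphi'(s_k)=0$ for every $k$.

\emph{Step 2: counting.} Put $t_0=0$ and $g_i=\sum_{j\ge i}n_j$, and let $g=g_i$ on $(t_{i-1},t_i]$. Since $\partial_t[t(1-s^2t^2)^{-1/2}]=(1-s^2t^2)^{-3/2}$,
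\[
\varphi'(s)=F(s^2),\qquad F(y)=\int_0^{t_p}g(t)(1-yt^2)^{-3/2}\,\D t .
\]
The function $g$ has at most $p-1$ sign changes, so $F$ has at most $p-1$ zeros.

Call $t_i$ \emph{occupied} if it equals some $|s_k|$. In that case $F(t_i^2)=0$. Every $t_i\ne v$ is occupied, and not all $p$ points can be occupied. Hence $v$ is one of the $t_i$, it is unoccupied, and its coefficient is $-1$. The other $p-1$ points exhaust the bound of Lemma~\ref{lem:zeros}. Their squares are therefore simple zeros of $F$, there are no other zeros, and $g_1,\dots,g_p$ are nonzero with alternating signs.

\emph{Step 3: integrality.} The $g_i$ are integers, so $|n_i|=|g_i-g_{i+1}|\ge2$ for $i<p$. The coefficient of $v$ is $-1$, which forces $v=t_p$. By \eqref{eq:J},
\[
0<\Exp|\nabla r|^2=\sum_{i,j}n_in_jJ(t_it_j)=\sum_in_it_i\varphi'(t_i)=-v\varphi'(v).
\]
Thus $\varphi'<0$ on $(t_{p-1},1/v)$, which proves (i).

If $m\ge1$, then $F$ has a zero, so $p\ge2$ and $\bar s=t_{p-1}$. This zero is simple, so $\varphi''(\bar s)<0$. From $g_p=-1$ and $g_{p-1}\ge1$ we get $n_{p-1}\ge2$. This proves (ii).

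Finally, move two neurons from $\bar se_1$ to $(\bar s\pm h)e_1$. The function $f$ changes by $O(h^2)$ in $L^2$. Hence $R$ changes by
\[
\varphi(\bar s+h)+\varphi(\bar s-h)-2\varphi(\bar s)+O(h^4)=\varphi''(\bar s)h^2+O(h^4).
\]
At a critical point, the signature of the Hessian does not depend on the coordinates. This proves (iii).
\end{proof}

\section{Global Convergence}\label{sec:global}
We now turn to the dynamics. Let $\mathcal G$ be the set of initial points whose trajectory converges to a point of zero risk.

\begin{thm}[Global convergence]\label{thm:global}
Every trajectory converges to a critical point of $R$. The set $\mathcal G$ is open, and its complement has Lebesgue measure zero. On $\mathcal G$, the limit depends continuously on the initial point.
\end{thm}

The main task is boundedness, for which we need two propositions. The first is proved in Appendix~\ref{app:radial}.

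\begin{prop}[Escape is radial]\label{prop:radial}
Work in the original coordinates. Suppose a trajectory is unbounded. Let $R_\infty$ be its limiting risk and $E=R-R_\infty$. Then $E>0$ along the trajectory, and along some sequence of times
\[
|\theta|\to\infty,\qquad \frac{\nabla R}{|\nabla R|}+\frac{\theta}{|\theta|}\to0,\qquad|\nabla R|=\Theta(E/|\theta|),\qquad\log(1/E)=O(\log|\theta|).
\]
\end{prop}

The second concerns a group of saturating neurons. For finitely supported signed measures on the open unit ball, define
\[
\langle\mu,\nu\rangle=\iint J(u\cdot u')\,\D\mu(u)\,\D\nu(u'),\qquad\|\mu\|^2=\langle\mu,\mu\rangle .
\]
This form is positive semidefinite by \eqref{eq:J}. The following estimate is proved in Appendix~\ref{app:mult}. It holds however strongly the atoms cancel each other.

\begin{prop}[Reweighting saturated neurons]\label{prop:mult}
Let $\mu_n$ be signed measures with at most $m$ atoms in the open unit ball, all tending to $e_1$. Let $\omega_n$ be holomorphic and uniformly bounded on a fixed complex neighborhood of $e_1$, real at real points, with $\omega_n(e_1)\to1$. Then $\|(\omega_n-1)\mu_n\|\le o(1)\|\mu_n\|$.
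\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:global} (Part 1: boundedness)]
Suppose a trajectory is unbounded. All limits below are taken along the times of Proposition~\ref{prop:radial}. Put $\rho=|\theta|$ and pass to a subsequence on which $\theta/\rho$ converges. Call neuron $k$ \emph{leading} if $\lim|w_k|/\rho>0$. There is at least one such neuron.

Call a sequence of directions $X$ \emph{outward} if $X_k=\lambda_kw_k+o(\rho^3)$, where all $\lambda_k=O(\rho^2)$ and $\lambda_k\ge c\rho^2$ for every leading $k$. For such directions, Proposition~\ref{prop:radial} eventually gives
\begin{equation}\label{eq:outward}
\D R[X]=-|\nabla R|\Big(\rho^{-1}\sum_k\lambda_k|w_k|^2+o(\rho^3)\Big)\le-c\rho^2E<0 .
\end{equation}
The notions of leading and outward do not change when the same invertible linear map is applied to every neuron. So we may use the final inequality in whitened coordinates.

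\emph{Case 1: $R_\infty=0$.} The direction $X^{\rm c}$ is outward. By \eqref{eq:c} and \eqref{eq:outward}, $\rho^2\le C\log(1/R)=O(\log\rho)$. This is impossible.

\emph{Case 2: $R_\infty>0$.} We proceed in three steps.
\begin{enumerate}[label=(\roman*),wide,labelindent=0pt]
\item \emph{The limiting network.} The direction $X^{\rm a}$ is outward. By \eqref{eq:a} and the Cauchy--Schwarz inequality, $\Exp|\nabla f|^2\le\Exp|\nabla f_*|^2$. Pass to a subsequence on which $u_k\to\bar u_k$ in the closed ball, and let $\mathcal B=\{k:|\bar u_k|<1\}$. Let $f_{\mathcal B}$ be the network formed by the limits of the neurons in $\mathcal B$. Then
\[
f\to f_{\mathcal B}+\sqrt{\pi/2}\sum_{k\notin\mathcal B}\operatorname{sign}(\bar u_k\cdot x)
\]
boundedly and almost everywhere. The gradient bound puts the limit in $H^1_{\rm loc}$, so it has no jump across any hyperplane. Therefore
\begin{equation}\label{eq:balance}
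\#\{k:\bar u_k=e\}=\#\{k:\bar u_k=-e\}\quad\text{for every unit vector }e,
\end{equation}
and $f\to f_{\mathcal B}$. Since $\nabla_{w_k}R=\Exp[r\,\sigma'(w_k\cdot x)x]\to0$, the network $f_{\mathcal B}$ is a critical point of the problem of width $|\mathcal B|$. Its risk is $R_\infty>0$. By Theorem~\ref{thm:plateau}(i), its potential is $\varphi(u^1)$ with $\varphi'(1)\ne0$.

\item \emph{Neurons escaping along the teacher axis.} Let $\mathcal A=\{k:\bar u_k=\pm e_1\}$, which may be empty. Define the odd function
\[
\psi(u)=\sum_{l\notin\mathcal A}J(u\cdot u_l)-J(vu^1).
\]
For $l\notin\mathcal A$ we have $|\bar u_l\cdot e_1|<1$. Hence $\psi$ is holomorphic on a fixed complex neighborhood of $e_1$. By \eqref{eq:balance}, it converges uniformly there to $u^1\varphi'(u^1)$. On a smaller neighborhood, $\omega=\varphi'(1)/\psi$ thus satisfies the hypotheses of Proposition~\ref{prop:mult}.

For $k\in\mathcal A$, let $\epsilon_k=\bar u_k^1\in\{-1,1\}$ and $p_k=\epsilon_ku_k$, so that $p_k\to e_1$. Put $\mu=\sum_{k\in\mathcal A}\epsilon_k\delta_{p_k}$. Define $Y_k=\omega(p_k)(1+|w_k|^2)w_k$ for $k\in\mathcal A$, and $Y_k=0$ otherwise. By \eqref{eq:potential},
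\[
\D R[Y]=\sum_{k\in\mathcal A}\omega(p_k)\Big(\psi(u_k)+\sum_{l\in\mathcal A}J(u_k\cdot u_l)\Big)=\varphi'(1)\sum_{k\in\mathcal A}\epsilon_k+\langle\omega\mu,\mu\rangle .
\]
The first term is exactly zero by \eqref{eq:balance}. The second is at least $(1-o(1))\|\mu\|^2$ by Proposition~\ref{prop:mult}. Hence $\D R[Y]\ge0$ eventually.

\item \emph{Contradiction.} By \eqref{eq:b}, $\D R[X^{\rm b}+Y]\ge0$. But $X^{\rm b}+Y$ is outward. Indeed, a leading neuron in $\mathcal A$ has $\lambda_k\ge\omega(p_k)|w_k|^2$, with $\omega(p_k)\to1$. For a leading neuron outside $\mathcal A$, the limit $\bar u_k$ is a unit vector other than $\pm e_1$, so $\lambda_k=|w_k^\perp|^2\ge c\rho^2$. This contradicts \eqref{eq:outward}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global} (Part 2: convergence)]
By Part 1, \eqref{eq:loj} and \eqref{eq:length}, every trajectory has finite length. It therefore converges to a critical point.

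For a $C^1$ map with everywhere invertible Jacobian, the orbits that converge to fixed points having an eigenvalue of modulus greater than one start in a null set \cite{Lee}. We apply this to the time-one map of the flow. By Theorem~\ref{thm:plateau}(iii), every critical point with positive risk is such a fixed point. So the complement of $\mathcal G$ is null.

Finally, fix a small ball around a point of zero risk. By \eqref{eq:loj} and \eqref{eq:length} with $R_\infty=0$, a trajectory that comes close enough to its center stays in the ball and converges to zero risk. Continuous dependence on finite time intervals now shows that $\mathcal G$ is open and that the limit is continuous on it.
\end{proof}

\section{Final Descent}\label{sec:rate}
This section studies how fast the risk tends to zero.

\begin{thm}[Rates]\label{thm:rate}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is $c=c(m,d,\Sigma,w_*)>0$ such that $R(\theta(t))=O(t^{-1-c})$ for each initial point in $\mathcal G$. If the limiting neurons are pairwise distinct, then $R(\theta(t))$ decays exponentially.
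\item Let $\Sigma=I_d$ and $d\ge3$. For every odd $\ell$ with $3\le\ell\le m-1$, some trajectory satisfies $R(\theta(t))=\Theta(t^{-\ell/(\ell-1)})$.
\item Let $\Sigma=I_d$, $m\ge2$ and $\theta(0)=\eps\theta_0$. Suppose the neurons of $\theta_0$ have distinct inner products with $w_*$, and let $\delta>0$. For all sufficiently small $\eps>0$, we have $\eps\theta_0\in\mathcal G$, and either the risk decays exponentially or some neuron ends within distance $\delta$ of $-w_*$. If $\theta_0$ is standard Gaussian, then
\[
\liminf_{\eps\to0}\ \mathbb P\big(R(\theta(t))\text{ decays exponentially}\big)>0 .
\]
\end{enumerate}
\end{thm}

\begin{rmk}
For $m=2$, the only minimizers are $(w_*,0)$ and $(0,w_*)$. Hence almost every trajectory converges exponentially. For ReLU, two students already give the rate $\Theta(t^{-3})$ \cite{XD}.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:rate} (Part 1: statements (i) and (ii))]
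On a bounded trajectory with risk tending to zero, \eqref{eq:loj} gives $\dot R\le-cR^{2\gamma}$ for large $t$. Thus $R=O(t^{-1/(2\gamma-1)})$, and this exponent exceeds one.

Suppose the limiting neurons are distinct. They then consist of $w_*$, distinct opposite pairs, and at most one zero. The Hessian at the limit is the form $\xi\mapsto\Exp\big(\sum_k(\xi_k\cdot x)\sigma'(w_k\cdot x)\big)^2$. By Lemma~\ref{lem:indep}, its kernel consists of the $\xi$ that vanish on the unpaired neurons and satisfy $\xi_k=-\xi_l$ on each pair. These directions span an affine space of minimizers. The Hessian is positive definite normal to this space, so $|\nabla R|^2\ge cR$ nearby. This proves (i).

For (ii), put one neuron at $w_*$. Put $\ell$ neurons at the vertices of a centered regular polygon of radius $a$ in $\operatorname{span}(e_2,e_3)$, and the rest at zero. Then $\Phi$ depends only on $(u^2,u^3)$. Its gradient vanishes on $\sR e_1$ because the vertices sum to zero. By dihedral symmetry, the gradient is radial and of equal size at all vertices. Hence this family is invariant, and $\ell\dot a=-\D R/\D a$, where
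\[
R=\frac\ell2\sum_{j=1}^{\ell}K\Big(\frac{a^2}{1+a^2}\cos\frac{2\pi j}{\ell}\Big).
\]
Expanding the cosine into exponentials shows that, for odd $n$, the sum $\sum_j\cos^n(2\pi j/\ell)$ is zero if $n<\ell$ and positive if $n\ge\ell$. The odd Taylor coefficients of $K$ are positive. So $R$ is increasing in $a>0$, with $R=\Theta(a^{2\ell})$ and $\D R/\D a=\Theta(a^{2\ell-1})$ near zero. It follows that $a=\Theta(t^{-1/(2\ell-2)})$, which proves (ii).
\end{proof}

For the rest of the section, let $\Sigma=I_d$. Call $\theta$ \emph{collinear} if all neurons lie on $\sR e_1$. By symmetry, this property is preserved by the flow. We identify such neurons with real numbers. They solve a common scalar equation,
\[
\dot w_k=-U_t'(w_k),\qquad U_t(w)=\Exp[r(x)\sigma(wx^1)],
\]
so their order is preserved. The function $U_t$ is odd, and each of its derivatives is $O(\sqrt R)$ uniformly in $w$. The gaps satisfy
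\begin{equation}\label{eq:gap}
\frac{\D}{\D t}(w_k-w_l)=-h(w_k,w_l)(w_k-w_l),\qquad h(a,b)=\int_0^1U_t''(b+\tau(a-b))\,\D\tau .
\end{equation}

\begin{prop}[Approximate conservation of the discriminant]\label{prop:disc}
Let $\theta(0)$ be collinear and $m\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $w_1(0)>w_2(0)=\dots=w_m(0)$, then the limit is $(w_*,0,\dots,0)$.
\item If the initial neurons are distinct, then $\theta(0)\in\mathcal G$. If in addition no neuron tends to $-w_*$, then the limiting neurons are distinct.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose, in either case, that the limit has positive risk. By Theorem~\ref{thm:plateau}(ii), the two largest neurons tend to the same point, where the limit of $U_t''$ is negative. Their gap is positive, so by \eqref{eq:gap} it eventually increases. This is a contradiction. Hence the limit has zero risk. In case (i), the only minimizer with $w_1\ge w_2=\dots=w_m$ is $(w_*,0,\dots,0)$.

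Now assume that the initial neurons are distinct and that none tends to $-w_*$. Then exactly one neuron, say $w_1$, tends to $w_*$. Define
\[
D(t)=\sum_{2\le k<l\le m}\log|w_k-w_l|,\qquad\mu=\sum_{k\ge2}\delta_{w_k},\qquad\check\mu=\sum_{k\ge2}\delta_{-w_k},\qquad\nu=\mu-\check\mu .
\]
The kernel $h$ is symmetric, and $h(-a,-b)=-h(a,b)$. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:disc}
-4\dot D=\iint h(a,b)\,\D\nu(a)\,\D(\mu+\check\mu)(b)-\int h(a,a)\,\D\nu(a).
\end{equation}

We claim that $|\int\chi\,\D\nu|\le C\sqrt R\,\|\chi\|_{C^{2m+1}}$ for large $t$ and all smooth $\chi$. The support of $\nu$ stays bounded and away from $\pm w_*$. After multiplying $\chi$ by a fixed cutoff, we may therefore replace $\nu$ by
\[
\tilde\nu=\nu+\delta_{w_1}-\delta_{-w_1}-\delta_{w_*}+\delta_{-w_*}.
\]
In the variable $s=u(w)$, the even moments of $\tilde\nu$ vanish. Each odd moment is $O(\sqrt R)$, because \eqref{eq:kernel} gives
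\[
2R=\sum_{n\ge0}\frac{b_n}{2n+1}\Big(\sum_ks_k^{2n+1}-v^{2n+1}\Big)^2 .
\]
Interpolate $\chi$, as a function of $s$, at the atoms of $\tilde\nu$, of which there are at most $2m+2$. By Newton's divided-difference formula, the interpolating polynomial has degree at most $2m+1$ and coefficients $O(\|\chi\|_{C^{2m+1}})$. This proves the claim.

Each derivative of $h$ is $O(\sqrt R)$. The claim and \eqref{eq:disc} thus give $|\dot D|\le CR$. By Theorem~\ref{thm:rate}(i), $R$ is integrable in time, so $D$ has a finite limit. All gaps are bounded above, and hence none tends to zero.
\end{proof}

A trajectory with small initialization first approaches the plateau at which all neurons coincide. We next show that it leaves this plateau almost collinear.

\begin{prop}[Departure from the first plateau]\label{prop:exit}
Let $m\ge2$. There is a constant $C_0$ with the following property. Let $\theta^\eps$ start at $\eps\theta_0$, where the first coordinates $z_k$ of the neurons of $\theta_0$ are distinct, and put $Z=\max_{k,l}(z_k-z_l)$. Then there are times $T_\eps$ such that $|\theta^\eps(T_\eps)|\le C_0$ for small $\eps$. Moreover, every limit point of $\theta^\eps(T_\eps)$ as $\eps\to0$ is collinear and satisfies
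\[
C_0^{-1}\,\frac{z_k-z_l}{Z}\le w_k-w_l\le C_0\,\frac{z_k-z_l}{Z}\qquad\text{whenever }z_k>z_l .
\]
\end{prop}
\begin{proof}
Suppose first that all $u_k=se_1$ with $s\ge0$. By \eqref{eq:potential}, $\dot s$ is a positive multiple of $-Q(s^2)$, where $Q(y)=m^2y(1-v^2y)-v^2(1-y^2)$. This quadratic satisfies $Q(0)<0<Q(1)$, so it has exactly one root in $(0,1)$, and that root is simple. Hence the trajectory from the origin tends to a critical point $\theta^{\rm s}$ that is linearly attracting along this diagonal. Its risk is positive. By Theorem~\ref{thm:plateau}, $\lambda=-U''>0$ at the common position of its neurons. The transverse block of $\nabla^2R(\theta^{\rm s})$ is positive semidefinite: since $\Phi$ depends only on $u^1$, only the Gram term $\Exp[\nabla_\theta f\,\nabla_\theta f^{\mathsf T}]$ contributes to it.

For general $\theta$, let $\delta_{kl}=w_k^1-w_l^1$, $G=\max_{k,l}\delta_{kl}$ and $\theta^\perp=(w_k^\perp)_k$. The risk is even in $\theta^\perp$. So the first coordinates follow the collinear equations up to an error $O(|\theta^\perp|^2)$, and \eqref{eq:gap} gives
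\begin{equation}\label{eq:gap2}
\dot\delta_{kl}=(a(t)+O(G))\,\delta_{kl}+O(|\theta^\perp|^2).
\end{equation}
Here $a(t)$ is common to all pairs, and the implied constants do not depend on $\theta_0$.

Choose a neighborhood of $\theta^{\rm s}$ in which the coefficient of $\delta_{kl}$ is at least $\lambda/2$ and $\frac{\D}{\D t}|\theta^\perp|\le\frac\lambda8|\theta^\perp|$. The mean of the $w_k^1$ follows the diagonal equation up to an error $O(G+|\theta^\perp|^2)$. We can therefore fix a large $t_0$ and a small $\eta>0$ such that, for small $\eps$, the trajectory stays in this neighborhood after time $t_0$ as long as $G,|\theta^\perp|\le\eta$. Let $T_\eps$ be the first time at which one of these two quantities equals $\eta$.

On $[0,t_0]$, both quantities are $O(\eps)$. On $[t_0,T_\eps]$, we have $|\theta^\perp|=O(\eps e^{\lambda t/8})$. Variation of constants in \eqref{eq:gap2} then yields
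\[
\delta_{kl}(t)=\eps(z_k-z_l)(1+O(\eps))\exp\Big(\int_0^t(a+O(G))\,\D\tau\Big).
\]
After $t_0$, the exponential factor grows at rate at least $\lambda/2$. Hence $e^{\lambda T_\eps/2}=O(1/\eps)$ and $\int_0^{T_\eps}G\,\D t\le4\eta/\lambda$ for small $\eps$. It follows that $|\theta^\perp(T_\eps)|=O(\eps^{3/4})$, and so $G(T_\eps)=\eta$. The ratios between gaps have changed by at most a factor $e^{C\eta/\lambda}$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} (Part 2: statement (iii))]
Every limit point in Proposition~\ref{prop:exit} is collinear with distinct neurons. By Proposition~\ref{prop:disc}(ii), it lies in $\mathcal G$, and its trajectory ends either with distinct neurons or with a neuron at $-w_*$. The set $\mathcal G$ is open, and the limit is continuous on it. Together with statement (i), this proves the first assertion.

Next consider the compact set of collinear points with $|\theta|\le C_0$, $w_2=\dots=w_m$ and $w_1-w_2\ge C_0^{-1}$. By Proposition~\ref{prop:disc}(i) and continuity, it has a neighborhood from which no neuron tends to $-w_*$. Suppose that $z_1$ is the largest coordinate and that $|z_k-z_l|<\eta' Z$ for all $k,l\ge2$. If $\eta'$ is small enough,  all limit points in Proposition~\ref{prop:exit} lie in this neighborhood. Their trajectories therefore end with distinct neurons, and so does $\theta^\eps$ for all small $\eps$. The condition on $(z_k)$ defines a nonempty open set, which has positive Gaussian measure. Fatou's lemma completes the proof.
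\end{proof}

\section{Summary}\label{sec:sum}
We proved that a soft committee machine of any width learns a single teacher neuron from almost every initialization. A count of zeros shows that all plateaus are unstable, and smoothing directions rule out escape to infinity. The rate is always faster than $1/t$ on successful trajectories, and this exponent is optimal uniformly in the width. From small initialization, exponential convergence can fail only if some neuron ends near the negative of the teacher.

Our proofs use the error-function activation, Gaussian inputs and fixed output weights. They give no bound on the time spent on plateaus. Whether convergence is exponential from almost every initialization when $m\ge3$ remains open.

\appendix
\section{Notation List}\label{app:notation}
\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$m$, $d$ & student width and input dimension\\
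$r$, $R$, $E$ & residual, risk, and excess over the limiting risk\\
$u_k$, $s_k$, $v$ & neuron in the unit ball, its first entry, and the teacher's first entry\\
$K$, $J$ & kernels of neurons and of their gradients, Eqs.~\eqref{eq:kernel} and \eqref{eq:J}\\
$\Phi$, $\varphi$, $U_t$ & potential, and its forms at a plateau and on a collinear trajectory\\
$\mathcal G$ & initial points that converge to zero risk\\
\bottomrule
\end{tabular}
\end{center}

\section{Direction of Escaping Trajectories}\label{app:radial}
We use two standard facts about globally subanalytic sets and functions \cite{vdDM}.
\begin{itemize}
\item \emph{Curve selection.} If finitely many such functions have limits in $[-\infty,\infty]$ along a sequence in such a set, then they have the same limits along a globally subanalytic $C^1$ curve in that set.
\item \emph{Puiseux expansion.} Such a function of one variable $\rho$ has, for large $\rho$, a convergent expansion in decreasing powers of $\rho^{1/N}$ for some integer $N$. The expansion can be differentiated term by term.
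\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:radial}]
The trajectory is not constant, so $E>0$ along it. Define
\[
\kappa=-\frac{\theta\cdot\nabla R}{|\theta||\nabla R|},\qquad q=\frac{|\theta||\nabla R|}{E},\qquad\Lambda=\frac{\log(1/E)}{\log|\theta|}.
\]
The first two functions are globally subanalytic.

\emph{Step 1: estimates along curves.} Take a globally subanalytic curve in $\{E>0\}$ with $|\theta|\to\infty$ and $E\to0$, parameterized by $\rho=|\theta|$. Puiseux expansion gives $\theta'(\rho)=\theta/\rho+o(1)$ and $E\sim C\rho^{-a}$ for some $a\in(0,\infty)$. Differentiating $E$ along the curve yields
\begin{equation}\label{eq:curve}
q(\kappa+o(1))\to a,\qquad\Lambda\to a .
\end{equation}
We deduce two statements about arbitrary points with $E>0$, as $|\theta|\to\infty$ and $E\to0$.
\begin{enumerate}[label=(\alph*)]
\item There is $q_0>0$ such that $q\ge q_0$.
\item For each $\eps>0$, on the set $\{\kappa\ge\eps\}$, the quantity $q$ is bounded and $q\kappa/\Lambda\to1$.
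\end{enumerate}
A sequence violating (a), or the boundedness in (b), would give a curve contradicting \eqref{eq:curve}. For the last claim, suppose $q\kappa\to a_0\in(0,\infty)$ along a sequence on which $\Lambda\ge a'$, with $a'>a_0$ rational. Apply curve selection in $\{\kappa\ge\eps,\ 0<E\le|\theta|^{-a'}\}$. Along the resulting curve, \eqref{eq:curve} gives $\Lambda\to a_0$, a contradiction. The case $\Lambda\le a'<a_0$ is handled in the same way.

\emph{Step 2: radial times exist.} Suppose there are $\kappa_0\in(0,1)$ and $\rho_0>1$ such that $\kappa\le\kappa_0$ on the trajectory whenever $|\theta|\ge\rho_0$. With $\gamma$ from \eqref{eq:loj}, put $M=6/(1-\gamma)$. Choose $\delta>0$ with $(1+\delta)\kappa_0^2<1$, and put $\eps=q_0/((1+\delta)M)$. Enlarge $\rho_0$ and consider only large times, so that (a) and (b) apply when $|\theta|\ge\rho_0$. Set
\[
y=\log(1/E),\qquad z=\log\max\{|\theta|,\rho_0\}.
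\]
Whenever $\dot z>0$, we have $\dot y/\dot z=q/\kappa$. If $\kappa<\eps$, this ratio is at least $(1+\delta)M$ by (a). If $\kappa\ge\eps$, it is at least $q\kappa/\kappa_0^2\ge(1+\delta)y/z$ by (b). Also $\dot y\ge0$ at all times. Hence, at almost every time at which $y/z<M$,
\[
\frac{\D}{\D t}\log\frac yz\ge\frac{\delta}{1+\delta}\,\frac{\D}{\D t}\log y\ge0 .
\]
Since $y\to\infty$, the ratio $y/z$ reaches $M$ and never falls below it again. Thus $|\theta|\le E^{-1/M}$ for large $t$, and \eqref{eq:loj} becomes $|\nabla R|\ge cE^{(1+\gamma)/2}$. By \eqref{eq:length}, the trajectory has finite length, a contradiction.

There are therefore times with $|\theta|\to\infty$ and $\kappa\to1$. These times tend to infinity, so $E\to0$. Now (a) and (b) give $q=\Theta(1)$ and $\Lambda=O(1)$, as claimed.
\end{proof}

\section{Estimates on Saturated Neurons}\label{app:mult}
\begin{lem}[One direction]\label{lem:shift}
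There are $\eta_0,C>0$, depending only on $m$, with the following property. Let $e$ be a unit vector and $0<\eta\le\eta_0$. If $\mu$ has at most $m$ atoms in the open unit ball, all satisfying $(e\cdot u)^2\ge1-\eta$, then
\[
\|((e\cdot u)^2-1)\mu\|\le C\eta^{3/4}\|\mu\| .
\]
\end{lem}
\begin{proof}
Let $N=\lfloor1/\eta\rfloor$. We first show that every sequence $a_j=\sum_{k\le m}c_ky_k^j$ with $y_k\in[1-\eta,1]$ satisfies
\begin{equation}\label{eq:bern}
(a_1-a_0)^2\le CN^{-3}\sum_{j=0}^Na_j^2 .
\end{equation}
Write $a_j=H(j/N)$, where $\prod_k(\partial-\beta_k)H=0$ and $\beta_k=N\log y_k\in[-2,0]$. The parameters $\beta_k$ and the initial data of unit norm form a compact set. On this set, $\int_0^1H^2$ is continuous and positive. Hence
\[
\|H\|_{C^1[0,1]}^2\le C\int_0^1H^2\le\frac CN\sum_{j=0}^Na_j^2+\frac CN\|H\|_{C^1[0,1]}^2 .
\]
For large $N$, the last term can be absorbed. Since $|a_1-a_0|\le\|H\|_{C^1[0,1]}/N$, we obtain \eqref{eq:bern}.

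Choose orthonormal coordinates $u=(s,z)$ with $s=e\cdot u$, and put $M_{l,\alpha}=\int s^lz^\alpha\,\D\mu$. Expanding $J$ gives
\[
\|\mu\|^2=\sum_{l+|\alpha|\text{ odd}}\pi_{l,\alpha}M_{l,\alpha}^2,\qquad\pi_{l,\alpha}=b_n\frac{(2n+1)!}{l!\,\alpha!}\quad\text{for }l+|\alpha|=2n+1 .
\]
The multinomial coefficient is nondecreasing in $l$, and $b_{n+j}\ge c(j+1)^{-1/2}b_n$. Hence $\pi_{l,\alpha}\le C(j+1)^{1/2}\pi_{l+2j,\alpha}$. Applying \eqref{eq:bern} to $a_j=M_{l+2j,\alpha}$, we find
\[
\|(s^2-1)\mu\|^2=\sum_{l+|\alpha|\text{ odd}}\pi_{l,\alpha}(M_{l+2,\alpha}-M_{l,\alpha})^2\le CN^{-3}\sum_{j=0}^N(j+1)^{1/2}\|\mu\|^2\le CN^{-3/2}\|\mu\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
Let $[\chi]_n$ be the operator norm, with respect to $\|\cdot\|$, of multiplication by $\chi$ on the signed measures carried by the atoms of $\mu_n$. For large $n$, Lemma~\ref{lem:indep} and \eqref{eq:J} show that $\|\cdot\|$ is a norm on this space. The quantity $[\cdot]_n$ is submultiplicative. Lemma~\ref{lem:shift} with $e=e_1$ gives $[(u^1)^2-1]_n\to0$.

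Fix $i\ge2$ and a small $\beta>0$, and let $e_\pm=e_1\cos\beta\pm e_i\sin\beta$. For large $n$, all atoms satisfy $(e_\pm\cdot u)^2\ge1-2\beta^2$. Hence $[(e_\pm\cdot u)^2-1]_n\le C\beta^{3/2}$. Since
\[
(e_+\cdot u)^2-(e_-\cdot u)^2=4u^1u^i\sin\beta\cos\beta ,
\]
we get $\limsup_n[u^1u^i]_n\le C\beta^{1/2}$. Letting $\beta\to0$ shows that $[u^1u^i]_n\to0$.

The functions $\zeta=((u^1)^2-1,u^1u^2,\dots,u^1u^d)$ are holomorphic coordinates at $e_1$. By Cauchy's estimates, $\omega_n=\sum_\alpha\omega_{n,\alpha}\zeta^\alpha$ near $e_1$, with $|\omega_{n,\alpha}|\le C^{1+|\alpha|}$. Therefore
\[
[\omega_n-1]_n\le|\omega_n(e_1)-1|+\sum_{\alpha\ne0}C^{1+|\alpha|}\prod_{i=1}^d[\zeta_i]_n^{\alpha_i}\to0 .\qedhere
\]
\end{proof}

\end{document}
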